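# Finite Identification Is Not Elementary: Tower Lower Bounds for Proximal Gradient on Box-Constrained Polynomial Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification theorems say that the support of the limit of a proximal-gradient sequence becomes visible after finitely many iterations. We show that, for nonconvex problems and in exact arithmetic, no procedure can determine this support in elementary time. Our instances minimize a polynomial of degree at most nine over a box in $\mathbb R^n$, with a constant stepsize below $1/L$ that is matched to the instance. The iteration terminates at one of two known vertices, both strictly complementary. Deciding which one requires, in the worst case, time that is a tower of exponentials of height $\Omega(n)$. The bound is unconditional. It persists when arbitrary subspace steps are taken on coordinates selected by a power threshold with exponent at most $1/3$. For one fixed problem, it is undecidable whether a given coordinate tends to zero from every point of a given segment. We also give an explicit cubic on which identification takes a tower number of iterations, for all small nonsummable stepsizes and a full cube of starting points.

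**Keywords** Nonconvex composite optimization · Identification · Proximal gradient · Non-elementary complexity · Undecidability

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05 · 68Q17

## 1 Introduction

We study the composite problem
$$
\min_{\mathbf x\in\mathbb R^n}F(\mathbf x)=g(\mathbf x)+h(\mathbf x),\tag{1}
$$
where $g$ is the indicator function of a box $X=\prod_{i=1}^n[0,\delta_i]$. The proximal-gradient (PG) method for (1) is
$$
\mathbf x^{k+1}=\operatorname{Proj}_X\big(\mathbf x^k-\alpha\nabla h(\mathbf x^k)\big).\tag{2}
$$
All iterations are understood in exact arithmetic. Our hardness results use the following setting.

**Assumption 1.**

(i) The function $h$ is a polynomial. Its coefficients and the bounds $\delta_i>0$ are rational.

(ii) We have $\|\nabla^2h\|\le L$ on $X$, and $0<\alpha<1/L$.

Under Assumption 1, $F$ has the Kurdyka–Łojasiewicz (KL) property and (2) converges to a stationary point $\bar{\mathbf x}$ [1]. Identification asks for the bounds that are active at $\bar{\mathbf x}$, and in particular for $\operatorname{supp}(\bar{\mathbf x})$. Once these are known, a second-order method can be applied to the remaining coordinates.

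### 1.1 Related works

Finite identification under nondegeneracy goes back to [3, 4] and was extended to partly smooth functions in [10]. Explicit identification times are available for strongly convex problems [15] and for some degenerate primal-dual problems [7]. Xia and Tao [19] remove nondegeneracy by thresholding the iterates at a power of the step length, chosen from the KL exponent; see also [20]. They combine this rule with subspace cubic Newton steps and obtain the complexity $\widehat K+\mathcal O(\varepsilon^{-3/2})$. The index $\widehat K$ includes the identification time and is not estimated. In continuous time, the non-oscillation of analytic and definable gradient trajectories is the subject of the recent papers [21, 22].

The lower bounds closest to ours are exponential or concern polynomial space. Gradient descent can need exponentially many steps to pass a chain of strict saddles [8]. Predicting the outcome is PSPACE-hard for discrete local search [16] and for online gradient descent [5], and symmetric Hopfield flows simulate space-bounded computations [17]. Finding some approximate stationary point is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ [9]. General piecewise affine maps simulate Turing machines [12], but those maps are not descent methods. We know of no earlier non-elementary lower bound for (2).

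### 1.2 Motivation and contributions

A bound of the form $\widehat K+\mathcal O(\varepsilon^{-3/2})$ becomes effective only when $\widehat K$ can be estimated. Even when the iteration is slow, one might hope that a better rule could predict its limiting support early. This leads to the following question.

***How quickly can any procedure determine the support to which proximal gradient converges?***

Let $\operatorname{Tow}(0)=1$ and $\operatorname{Tow}(j+1)=2^{\operatorname{Tow}(j)}$. Our results are as follows.

- For an explicit cubic on $[0,1]^n$ with a single local minimizer, PG needs at least $40\operatorname{Tow}(n-1)$ iterations to identify the active bounds. This holds for all starting points in $(0,1/20]^n$ and all nonsummable stepsizes not exceeding $1/10$ (Theorem 1).
- Under Assumption 1, with degree at most nine, every algorithm that predicts the limiting support needs time $\operatorname{Tow}(\Omega(n))$ for infinitely many $n$. This remains true when PG is promised to terminate at a strictly complementary vertex (Theorem 3 and Corollary 1). In contrast, a global minimizer can be computed in singly exponential time [2].
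- The same bound holds for the box analogue of the framework of [19], with threshold exponent at most $1/3$ and arbitrary steps in the selected subspace (Theorem 4).
- Every elementary set of integers is decided by PG on one fixed problem, with the input placed in the starting point. The corresponding question for a segment of starting points is undecidable (Theorem 5).

The proof stores integers as waiting times. Geometric contraction followed by slow escape from a degenerate point computes exponentials, and the discreteness of time supplies rounding. Three ingredients come from elsewhere. Geometrically decreasing weights are a standard way to make a symmetric network act in one direction; compare [17]. The use of several shifted comparisons is adapted from [6]. The power of integer division combined with exponentiation is known from [13, 14, 18].

**Organization.** Section 2 collects preliminaries, and Section 3 treats the cubic example. Section 4 introduces networks that are executed by (2). Section 5 shows that they perform exact integer arithmetic. Section 6 proves the hardness results, and Section 7 concludes.

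## 2 Preliminary

We write $\mathbb N=\{0,1,\dots\}$ and $v\ominus w=\max\{v-w,0\}$, and we set $\lfloor v/0\rfloor=0$. The projection onto $[0,1]$ is denoted by $\Pi$.

**Definition 1.** A vertex $\bar{\mathbf x}$ of $X$ is *nondegenerate* if $\partial_ih(\bar{\mathbf x})>0$ whenever $\bar x_i=0$, and $\partial_ih(\bar{\mathbf x})<0$ whenever $\bar x_i=\delta_i$.

Such a vertex is a strictly complementary strict local minimizer of (1).

A function $\mathbb N^d\to\mathbb N$ is *elementary*, in the sense of Kalmár, if it is computable in time bounded by a tower of exponentials of fixed height. A set is elementary if its characteristic function is. For a fixed Turing machine, the predicates "accepts $m$ within $T$ steps" and "halts on $m$ within $T$ steps" are elementary in $(m,T)$.

**Proposition 1** (Mazzanti [14], Marchenkov [13]). *Every elementary function is a finite composition of constants, projections, $v+w$, $v\ominus w$, $vw$, $\lfloor v/w\rfloor$ and $2^v$.*

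Throughout, $M=2^{10}$ and $\lambda=9/8$. For $p\in\{1,2\}$, define
$$
P_p^\pm(r)=r\Big(1\pm\frac{r^p}{pM}+\frac{(p+1)r^{2p}}{2p^2M^2}\Big),\qquad \xi_p(r)=\frac M{r^p}.
$$
The function $\xi_p$ is an approximate Fatou coordinate: it counts the iterations of $P_p^\pm$.

**Lemma 1.** *For $r\in(0,1]$,*
$$
\big|\xi_p(P_p^\pm(r))-(\xi_p(r)\mp1)\big|\le 2/\xi_p(r)^2.\tag{3}
$$
*If $r_0,\dots,r_j$ is an orbit of $P_p^\pm$ with $r_0,\dots,r_{j-1}\in(0,1]$, then*
$$
\big|\xi_p(r_j)-(\xi_p(r_0)\mp j)\big|\le 1/100.\tag{4}
$$

*Proof.* Put $t=\pm1/\xi_p(r)$, so that $|t|\le1/M$. Then
$$
R:=(P_p^\pm(r)/r)^p=1+t+t^2+\kappa,
$$
where $\kappa=0$ if $p=1$, and $\kappa=3t^3/8+9t^4/64$ if $p=2$. Hence
$$
|1/R-(1-t)|=|t^3-(1-t)\kappa|/R\le2|t|^3.
$$
Multiplying by $\xi_p(r)$ gives (3). The values $\xi_p(r_0),\dots,\xi_p(r_{j-1})$ are monotone, at least $M$, and spaced by at least $1/2$. The errors therefore sum to at most $2\sum_{i\ge0}(M+i/2)^{-2}\le 2/M^2+4/M<1/100$. ∎

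## 3 A Cubic with Tower Identification Time

We first isolate the mechanism that produces towers. On $X=[0,1]^n$, with the conventions $x_0=1$ and $x_{n+1}=0$, let
$$
h(\mathbf x)=\sum_{j=1}^n\big[(1-x_{j-1})x_j^2-x_j^3\big].\tag{5}
$$
The absolute row sums of the Hessian are at most $10$ on $X$.

**Theorem 1.** *The vertex $\mathbf 1=(1,\dots,1)$ is nondegenerate and is the only local minimizer of (5) on $X$. Run (2) from any $\mathbf x^0\in(0,1/20]^n$ with stepsizes $\alpha_k\in(0,1/10]$ such that $\sum_k\alpha_k=\infty$. Then the iteration terminates at $\mathbf 1$, but*
$$
x_n^k\le\tfrac14\quad\text{and}\quad h(\mathbf x^k)-h(\mathbf 1)\ge\tfrac{63}{64}\qquad\text{for all }k<40\operatorname{Tow}(n-1).
$$

*Proof.* We have
$$
-\partial_jh=3x_j^2+x_{j+1}^2-2(1-x_{j-1})x_j,\tag{6}
$$
so $\mathbf 1$ is nondegenerate. At any other stationary point, let $j$ be the first index with $x_j<1$. Then (6) forces $x_j=x_{j+1}=0$, and increasing $x_j$ decreases $h$. Thus there is no other local minimizer.

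By (6), all coordinates stay positive. Once $x_{j-1}$ stays at $1$, the coordinate $x_j$ grows by at least $3\alpha_kx_j^2$ per step until it reaches $1$, where it remains. Induction on $j$ proves termination.

Let $m_j^k=\max_{i\ge j}x_i^k$. Let $k_j$ be the first $k$ with $m_j^k>1/4$, and put $t_j=\sum_{k<k_j}\alpha_k$. From (6) we get $m_j^{k+1}\le m_j^k+4\alpha_k(m_j^k)^2$, and so
$$
1/m_j^{k+1}\ge1/m_j^k-4\alpha_k.\tag{7}
$$
In particular, $t_1\ge4$. For $j<n$ and $k<k_j$, formula (6) also gives
$$
m_{j+1}^{k+1}\le\big(1-\tfrac32\alpha_k\big)m_{j+1}^k+4\alpha_k(m_{j+1}^k)^2\le\big(1-\tfrac12\alpha_k\big)m_{j+1}^k.
$$
Hence $1/m_{j+1}^{k_j}\ge20e^{t_j/2}$, and (7) yields $t_{j+1}\ge5e^{t_j/2}-1\ge4e^{t_j/2}$. By induction, $t_j\ge4\operatorname{Tow}(j-1)$. Therefore $k_n\ge10t_n\ge40\operatorname{Tow}(n-1)$.

Finally, each term of (5) is at least $-1$, and the last term is at least $-1/64$ when $x_n\le1/4$. Since $h(\mathbf 1)=-n$, the bound on the objective follows. ∎

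In this example the limit is obvious, although PG is slow to reach it. We next construct problems for which no shortcut exists.

## 4 A Framework for Computing with Proximal Gradient

### 4.1 Networks

A *network* is an ordered list of $n$ nodes. Node $i$ has a state $u_i\in[0,1]$ and a polynomial potential $p_i(u_1,\dots,u_i)$.

Up to renaming and identifying earlier variables, the potentials below come from a fixed finite list. They have rational coefficients and degree at most nine, and they satisfy $|\partial_i^2p_i|\le1/2$ on the unit cube. Let $\Lambda\ge1$ bound all their first and second partial derivatives there.

Fix constants $\epsilon\le1/(20\Lambda)$ and $\delta\le1$, both powers of $1/2$, and set
$$
\delta_i=\delta\epsilon^i,\qquad u_i=x_i/\delta_i,\qquad h(\mathbf x)=-\sum_{l=1}^n\delta_l^2\,p_l(\mathbf u),\qquad\alpha=1.\tag{8}
$$

**Lemma 2.** *The instance (8) satisfies Assumption 1 with $L=2/3$, and $X$ has diameter at most $1$. Iteration (2) takes the form*
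$$
u_i^{k+1}=\Pi\big(u_i^k+\partial_ip_i(\mathbf u^k)+e_i(\mathbf u^k)\big),\qquad e_i=\sum_{l>i}\epsilon^{2(l-i)}\partial_ip_l,\tag{9}
$$
*and $|e_i|\le1/8$ on the unit cube.*

*Proof.* The chain rule gives (9). The bounds on $e_i$ and on the diameter follow by summing geometric series. The $(i,j)$ entry of $\nabla^2h$ is
$$
-\sum_{l\ge\max\{i,j\}}\epsilon^{(l-i)+(l-j)}\partial_i\partial_jp_l.
$$
Each absolute row sum is thus at most $\frac12+\Lambda((1-\epsilon)^{-2}-1)\le\frac12+3\epsilon\Lambda<\frac23$. ∎

### 4.2 Gates and latches

A *gate* has initial state $0$ and potential $u_i\ell$, where $\ell$ is a polynomial in earlier states. A gate is *clean, with firing time $T$*, if its state is $0$ for all $k<T$ and $1$ for all $k\ge T$. By Lemma 2,
$$
\ell\le-1\text{ for all }k<T\ \text{ and }\ \ell\ge2\text{ for all }k\ge T\quad\Longrightarrow\quad\text{the gate is clean and fires at }T+1.\tag{10}
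$$
The projection thus removes the feedback $e_i$ exactly. We use two kinds of logical gates.

- A *conjunction* of at most two gates $z_j$ has $\ell=2-3\sum_j(1-z_j)$. If its inputs are clean, it fires one step after the last of them. With one input it is called a *delay*. With no input it fires at time $1$ and is called the *source*.
- A *majority gate* has $\ell=3(z_1+z_2+z_3)-4$. If two inputs are clean with the same firing time $T$, it is clean and fires at $T+1$. This holds whatever values in $[0,1]$ the third input takes.

A pair of clean gates with firing times $A\le B$ *carries* the number $B-A$. The source paired with itself carries $0$, and the source paired with its delay carries $1$.

A *latch* attached to a pair $(z_A,z_B)$ has initial state $0$ and potential $u^2/4-u/4+2u(z_A-z_B)$. Its update is
$$
u\mapsto\Pi\big(\tfrac32u-\tfrac14+2(z_A-z_B)+e\big),\qquad |e|\le\tfrac18.
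$$
If the pair carries $0$, the latch stays at $0$. If the pair carries a positive number, the latch jumps from $0$ to $1$ at time $A+1$ and stays there.

### 4.3 Timers

Let $\Phi$ consist of the four maps $P_p^\pm$, the map $r\mapsto r/2$, and the maps $r\mapsto\lambda^jr$ for $j\in\{-4,-3,-2,-1,1,2\}$. On $[0,1]$, every $\varphi\in\Phi$ satisfies
$$
|\varphi'(r)-1|\le\tfrac12,\qquad\varphi(r)\ge\frac r2,\qquad|\varphi(r)-r|\ge\frac{r^3}{4M}.\tag{11}
$$

A *timer* consists of two nodes, a register followed by a detector. It is controlled by earlier gates $z_1,\dots,z_d$ with $d\le6$, and it assigns a map $\varphi_\omega\in\Phi$ to each $\omega\in\{0,1\}^d$. We require $\varphi_{0\cdots0}(r)=\lambda r$. The *return map* $\varphi_{1\cdots1}$ must be one of $\lambda r$, $\lambda^2r$, $P_1^+$ and $P_2^+$.

The *register* has state $r$, initially $1$, and potential
$$
\int_0^r\Big(\sum_\omega w_\omega(\mathbf z)\varphi_\omega(s)-s\Big)ds,\qquad w_\omega(\mathbf z)=\prod_{\omega_j=1}z_j\prod_{\omega_j=0}(1-z_j).
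$$
The $w_\omega$ are convex weights, so (11) gives the required bound on the second derivative. When the controls equal $\omega$, the update is $r\mapsto\Pi(\varphi_\omega(r)+e)$.

The *detector* is the gate with
$$
\ell=50M\Big(r^q-\frac M{M+\sigma}-1+z_d\Big).
$$
Here $q=2$ if the return map is $P_2^+$, and $q=1$ otherwise. The *offset* $\sigma$ belongs to $\{1/6,1/2,5/6\}$ and equals $1/2$ unless stated otherwise. We say that the timer fires when its detector does.

Among the later potentials, a register occurs only in that of its own detector. Consequently, *the feedback $e$ on a register is nonnegative, and it vanishes while the detector is at $0$.*

**Lemma 3.** *Suppose that all controls of a timer are clean, and that $z_d$ fires at a time $C$ no earlier than the others. Suppose also that one of the following holds.*

*(a) The return map is $\lambda^jr$, and the state of the register at time $C$ is $\lambda^{-jJ}$ with $J\in\mathbb N$.*

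*(b) The return map is $P_q^+$, and the value $Z$ of $\xi_q(r)$ at time $C$ satisfies $\operatorname{dist}(Z-\sigma,\mathbb Z)\ge1/10$. In this case put $J=\lceil Z-M-\sigma\rceil$.*

*Then the detector is clean and fires at $C+J+1$. Hence the delay of $z_d$, paired with the detector, carries $J$.*

*Proof.* Before time $C$ we have $z_d=0$, so $\ell\le-1$. From time $C$ on,
$$
\ell=50M^2\Big(\frac1{\xi_q(r)}-\frac1{M+\sigma}\Big).
$$
This is at most $-2$ if $\xi_q(r)\ge M+\sigma+1/20$, and at least $2$ if $\xi_q(r)\le M+\sigma-1/20$. As long as the detector is at $0$, the register follows the projected return map exactly.

In case (a), $r\le8/9$ at times $C,\dots,C+J-1$, and $r=1$ at time $C+J$.

In case (b), we have $Z-i\ge M+\sigma+1/10$ for $i<J$, and $Z-J\le M+\sigma-1/10$. By (4), the first inequality on $\xi_q(r)$ holds at times $C,\dots,C+J-1$, and the second holds at time $C+J$. A projection in the last step gives $\xi_q(r)=M$, which also satisfies the second inequality.

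In both cases the register is nondecreasing afterwards. Now apply (10). ∎

We call a timer *safe* if it satisfies the hypotheses of Lemma 3. Unsafe timers cannot be avoided altogether, but they still terminate.

**Lemma 4.** *Consider a network of logical gates and timers, possibly followed by one latch. After finitely many iterations, all gates and registers stay at $1$. When they all equal $1$, each of them satisfies $\partial_ih<0$, whatever the state of the latch.*

*Proof.* We argue along the order of the nodes. By (11) and the sign of the feedback, registers stay positive. Once the controls of a register stay at $1$, it grows by at least $r^3/(4M)$ per step until it reaches $1$. There we have $\partial_ip_i+e_i>0$. Once the inputs of a gate stay at $1$, it has $\ell\ge2$. It therefore moves to $1$ and satisfies $\partial_ip_i+e_i>0$. Finally, $\partial_ih=-\delta_i(\partial_ip_i+e_i)$. ∎

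## 5 Exact Arithmetic

We use three kinds of timers. Each is described by the map applied in the step from $k$ to $k+1$ when its controls are clean. Patterns $\omega$ that are not mentioned receive the map $\lambda r$. In particular, the register rests at $1$ until the first control fires.

**Linear timer.** The controls are the source, two pairs with firing times $A_i\le B_i$ carrying $v_1$ and $v_2$, and a gate firing at $C\ge B_1,B_2$. Fix $s_1\in\{0,1\}$ and $s_2\in\{-1,0,1\}$. For $1\le k<C$, multiply $r$ by
$$
\lambda^{-2-s_1\mathbf 1[A_1\le k<B_1]-s_2\mathbf 1[A_2\le k<B_2]}.
$$
The return map is $\lambda r$. Lemma 3(a) applies with $J=2(C-1)+s_1v_1+s_2v_2\ge0$. The timer thus fires at
$$
3C-1+s_1v_1+s_2v_2.\tag{12}
$$

**Halving timer.** The controls are a pair with firing times $A\le B$. Multiply $r$ by $\lambda^{-1}$ for $A\le k<B$, and return with $\lambda^2r$. If $B-A$ is even, the timer is safe and $J=(B-A)/2$.

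**Power timer of type $(p,q)$.** The controls fire at $A\le B\le C$, and we call $B-A$ and $C-B$ the *durations*. Apply $r/2$ for $A\le k<B$, apply $P_p^-$ for $B\le k<C$, and return with $P_q^+$.

The potentials of these registers have degree at most $8$, $4$ and $9$, respectively.

Call $f:\mathbb N^d\to\mathbb N$ *realizable* if a fixed finite list of logical gates and timers, attached to the source and to any pairs carrying $v_1,\dots,v_d$, produces a pair carrying $f(v_1,\dots,v_d)$. Nodes added later affect neither (10) nor Lemma 3. Realizable functions are therefore closed under composition.

**Lemma 5.** *The functions $v+w$, $v\ominus w$, $2^v$ and $vw$ are realizable using only conjunctions and safe timers.*

*Proof.* Let $C$ be the firing time of the conjunction of the second gates of the two input pairs, and put $D=3C-1$. By (12), we obtain clean gates firing at
$$
D,\qquad D+v,\qquad D+v+w,\qquad D+v-w.
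$$
The first and third carry $v+w$. The delay of the first, paired with the conjunction of the first and fourth, carries $v\ominus w$. The first three can control a power timer with durations $v$ and $w$. Ten additions multiply a number by $M$, and ten halving timers divide a multiple of $M$ by $M$.

A power timer of type $(1,1)$ with durations $v$ and $0$ has $Z=M2^v$. It is safe and gives $J=M(2^v-1)$. Thus $2^v$ is realizable.

Next let $w\le2^a$, and take a power timer of type $(1,2)$ with durations $a$ and $Mw$. The halvings end with $\xi_1(r)=M2^a$. By (3), at the start of the return,
$$
\xi_1(r)=M(2^a+w)+\eta,\qquad|\eta|\le\frac{2Mw}{(M2^a)^2}\le\frac2{M2^a}.
$$
Since $\xi_2=\xi_1^2/M$, it follows that
$$
\big|Z-M(2^a+w)^2\big|\le 8/M+4/M^3<1/100.
$$
The timer is safe and gives $J=M((2^a+w)^2-1)$. We can therefore produce $(2^a+w)^2$ whenever $w\le2^a$. Taking $a=v+w$ in the identity
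$$
2vw=(2^a+v+w)^2+(2^a)^2-(2^a+v)^2-(2^a+w)^2
$$
and halving realizes the product. ∎

Division requires rounding a number whose fractional part is arbitrary. A detector may then take a value strictly between $0$ and $1$. We handle this with three offsets.

**Lemma 6.** *The function $\lfloor v/w\rfloor$ is realizable.*

*Proof.* Replacing $w$ by $w+(v+1)(1\ominus w)$, we may assume $w\ge1$.

*Step 1: an approximate quotient.* Use Lemma 5 to compute
$$
K=v^2+1,\qquad a=MKw,\qquad Q=a^2+2Kv.
$$
For $y\ge0$ we have $1+y-y^2/2\le\sqrt{1+2y}\le1+y$. With $y=Kv/a^2$, this gives
$$
\frac vw-\frac12\le M\sqrt Q-Ma\le\frac vw.\tag{13}
$$
Take a power timer of type $(2,1)$ with offset $\sigma$ and durations $0$ and $M(Q-1)$. By (4), $|\xi_2(r)-MQ|\le1/100$ at the start of the return. Since $\xi_1=\sqrt{M\xi_2}$, we get $|Z-M\sqrt Q|\le1/100$.

Suppose that this timer is safe. Then $|J+M-Z|<1$, so (13) gives $|J+M-Ma-v/w|<2$. The number $b=(J+M)\ominus(Ma+2)$ thus satisfies $v/w-4<b\le v/w$. Hence
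$$
\lfloor v/w\rfloor=b+\sum_{j=1}^3\Big(1\ominus\big((b+j)w\ominus v\big)\Big),
$$
which Lemma 5 computes exactly.

*Step 2: three copies.* Make one copy of Step 1 for each $\sigma\in\{1/6,1/2,5/6\}$. The value $Z$ is the same in all three. The offsets are $1/3$ apart modulo $1$, so at most one of them violates $\operatorname{dist}(Z-\sigma,\mathbb Z)\ge1/10$. In at least two copies, then, all timers are safe and the output pair carries $\lfloor v/w\rfloor$. Call these copies *good*. Their outputs may fire at different times, so we must synchronize them.

*Step 3: a common clock.* Define the increasing function
$$
E(T)=T+1+M(4^{T-1}-1).
$$
We claim that a conjunction or safe timer whose inputs fire by time $T$ fires by time $E(T)$. This is clear for a conjunction. A register equals $1$ at time $1$, so by (11) it is at least $2^{-(C-1)}$ at the time $C\le T$ of Lemma 3. Thus $J\le6(C-1)$ in case (a), and $J\le M(4^{C-1}-1)$ in case (b). The claim follows.

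The bound is attained: a power timer of type $(1,2)$ with control times $1,T,T$ has $Z=M4^{T-1}$, is safe, and fires exactly at $E(T)$.

Let $s$ be the number of gates in one copy, which is an absolute constant. Attach a chain of $s$ such power timers to the conjunction of the second gates of the input pairs. The last detector of the chain is clean. Its firing time $C^*$ is no earlier than that of any gate in a good copy.

*Step 4: voting.* Attach to the output of each copy a linear timer with $(s_1,s_2)=(1,0)$, whose second pair consists of the source and whose last control fires at $C^*$. We call a copy together with this timer a *branch*, and the branch is good if its copy is.

By (12), each good branch fires cleanly at $3C^*-1+\lfloor v/w\rfloor$. The majority gate of the three branches is therefore clean and fires at $3C^*+\lfloor v/w\rfloor$. A further linear timer, with clean controls and $s_1=s_2=0$, followed by a delay, fires at $3C^*$. These two gates carry $\lfloor v/w\rfloor$. ∎

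**Theorem 2.** *Every elementary function is realizable.*

*Proof.* Combine Proposition 1 with Lemmas 5 and 6. ∎

## 6 Hardness of Identification

### 6.1 A non-elementary lower bound

Put
$$
\mathbf x^{\rm yes}=(\delta_1,\dots,\delta_{n-1},\delta_n),\qquad\mathbf x^{\rm no}=(\delta_1,\dots,\delta_{n-1},0).
$$

**Theorem 3.** *Fix a Turing machine $\mathcal T$. Given $m$ in binary and $N$ in unary, one can construct in polynomial time an instance of (1) and a vertex $\mathbf x^0$ of $X$ with the following properties.*

*(i) Assumption 1 holds with $\alpha=1$ and $L=2/3$. The dimension satisfies $N\le n=\mathcal O(N+\log(m+2))$. The polynomial $h$ has degree at most nine and $\mathcal O(n)$ monomials, and each number in the data has $\mathcal O(n)$ bits.*

*(ii) Both $\mathbf x^{\rm yes}$ and $\mathbf x^{\rm no}$ are nondegenerate vertices.*

*(iii) Iteration (2) terminates at $\mathbf x^{\rm yes}$ if $\mathcal T$ accepts $m$ within $\operatorname{Tow}(N)$ steps, and at $\mathbf x^{\rm no}$ otherwise. In both cases, $x_n^k=0$ for all $k\le\operatorname{Tow}(N)$.*

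*(iv) Every starting point $\mathbf x\in X$ with $|x_i-x_i^0|\le\delta_i/100$ for all $i$ produces the same iterates for $k\ge1$.*

*Proof.* Let $R(m,T)$ be $1$ if $\mathcal T$ accepts $m$ within $T$ steps, and $0$ otherwise. By Theorem 2, $R$ is realized by a fixed number of nodes.

Produce $m$ from the constant $1$ with $\mathcal O(\log(m+2))$ additions, and produce $\operatorname{Tow}(N)$ with $N$ exponentiations. Then compute $R(m,\operatorname{Tow}(N))$. Using (12), copy the result to a pair that fires later than both gates carrying $\operatorname{Tow}(N)$. Attach a latch to this pair as the last node. Define the instance by (8), and let $\mathbf x^0$ be given by the initial states.

Lemma 2 gives (i), since $\epsilon$ and $\delta$ are constants. Lemma 4 and the behavior of the latch give (iii). Lemma 4 also gives the first $n-1$ sign conditions in (ii). When all gates equal $1$, we have $\partial_nh=-\delta_n(u_n/2-1/4)$. This has the required sign at both $u_n=0$ and $u_n=1$.

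For (iv), perturb each initial state by at most $1/100$ and consider the first step.

- The source moves to $1$.
- Every other gate has $\ell\le-0.97$ and is projected to $0$.
- The latch is projected to $0$, since $0.015-0.25+0.02<0$.
- Each register has $w_{0\cdots0}\ge0.99^6$. Its unprojected update is at least $0.99^7\lambda>1$, so it is projected to $1$.

Thus $\mathbf x^1$ is unchanged. ∎

**Corollary 1.** *There is a constant $c_0>0$ with the following property. Consider any algorithm that decides whether $n\in\operatorname{supp}(\bar{\mathbf x})$ for all instances that satisfy Assumption 1, have degree at most nine and a rational starting point, and on which (2) terminates at a nondegenerate vertex $\bar{\mathbf x}$. For infinitely many $n$, this algorithm takes more than $\operatorname{Tow}(\lfloor c_0n\rfloor)$ steps on some instance of dimension $n$ and of size polynomial in $n$.*

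*Proof.* By the time hierarchy theorem [11], there is a set of integers that some machine $\mathcal T$ decides within $\operatorname{Tow}(N)$ steps on inputs of large length $N$, but that no machine decides in time $\mathcal O(\operatorname{Tow}(N-2))$. Theorem 3 maps an input of length $N$, in polynomial time, to an instance with $N\le n\le c_1N$ for a constant $c_1$.

Take $c_0=1/(2c_1)$. If the assertion failed, the set would be decidable in time polynomial in $N$ and $\operatorname{Tow}(\lfloor N/2\rfloor)$. This is a contradiction. ∎

### 6.2 Thresholded subspace steps

The framework of [19] alternates PG steps with second-order steps on the coordinates that exceed a threshold. For a box, the corresponding quantity is the distance to the nearest bound. Fix $c>0$ and $\gamma>0$, and consider any scheme with $\mathbf y^0=\mathbf x^0$ and
$$
\begin{aligned}
&\mathbf x^k=\operatorname{Proj}_X\big(\mathbf y^{k-1}-\alpha\nabla h(\mathbf y^{k-1})\big),\\
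&\mathcal S^k\subseteq\big\{i:\ 0<x_i^k<\delta_i,\ \ \min\{x_i^k,\delta_i-x_i^k\}\ge c\|\mathbf x^k-\mathbf y^{k-1}\|^\gamma\big\},\\
&\mathbf y^k\in X,\qquad y_i^k=x_i^k\ \text{ for }i\notin\mathcal S^k.
\end{aligned}\tag{14}
$$
The update on $\mathcal S^k$ is arbitrary. It may be a cubic Newton step or an exact global minimization. The threshold in [19] is at least as large as the one in (14). The identification theorem there requires $\gamma<(1-\theta)/\theta$ for the KL exponent $\theta$, which implies $\gamma<1/3$ when $\theta\ge3/4$.

**Theorem 4.** *Let $\gamma\le1/3$, and choose $\delta$ in (8) so that $17\delta^{2/3}<c$. On the instances of Theorem 3, every scheme (14) has the same last coordinate as (2) at every iteration. Hence the lower bound of Corollary 1 also holds for predicting the eventual value of this coordinate under (14).*

*Proof.* Call a node *reliable* unless it lies in a branch of Lemma 6 that is not good. Along the PG sequence, the next state of a reliable node does not depend on the unreliable states, provided these lie in $[0,1]$. For gates and the latch, this follows from (10), the majority rule and the bound on $e_i$. A reliable register depends only on itself, its controls and its detector, all of which are reliable.

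By induction on $k$, it is therefore enough to show that no reliable node belongs to $\mathcal S^k$. Reliable gates and the latch are always at a bound.

Let node $i$ be a reliable register that moves from $r$ to $r^+<1$, and put $\Delta=|r^+-r|$. Its feedback is nonzero only during the return, when it increases the step. Thus (11) gives $\Delta\ge r^3/(4M)>0$, and $r^+\le r+\Delta\le17\Delta^{1/3}$. Since $X$ has diameter at most $1$,
$$
x_i^k\le17\delta_i^{2/3}|x_i^k-y_i^{k-1}|^{1/3}<c\|\mathbf x^k-\mathbf y^{k-1}\|^\gamma.
$$
Hence $i\notin\mathcal S^k$. ∎

### 6.3 Fixed dimension and undecidability

**Theorem 5.** *The following hold for instances of degree at most nine that satisfy Assumption 1 with $\alpha=1$ and $L=2/3$.*

*(i) For every elementary set $\mathcal A\subseteq\mathbb N$, there are one instance and an affine map $\mathbf x^0:(0,1]\to X$ with the following property. Started at $\mathbf x^0\big(\frac M{M+m+1}\big)$, iteration (2) terminates at $\mathbf x^{\rm yes}$ if $m\in\mathcal A$, and at $\mathbf x^{\rm no}$ otherwise.*

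*(ii) There are one instance and an affine map $\mathbf x^0:(0,1]^2\to X$ for which the following question is undecidable. Given a rational $a\in(0,1]$, does $x_n^k\to0$ from the starting point $\mathbf x^0(a,t)$ for every $t\in(0,1]$? The same holds with "almost every" in place of "every".*

*Proof.* We add one more kind of timer. An *input timer* has a register with no controls, the map $P_1^+$, and an arbitrary initial state $t\in(0,1]$. Its detector uses the source in place of $z_d$. Put $Z=M/t$ and $J=\lceil Z-M-\sigma\rceil$.

If $\operatorname{dist}(Z-\sigma,\mathbb Z)\ge1/10$, the proof of Lemma 3 shows that the detector is clean and fires at $\max\{J,1\}+1$. Paired with the delay of the source, it carries $J\ominus1$. In particular, all three offsets give the number $m$ when $|Z-(M+m+1)|\le1/20$. Lemmas 2 and 4 remain valid with input timers.

(i) Feed an input timer into a realization of the characteristic function of $\mathcal A$, and attach a latch.

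(ii) Let $R(m,T)$ be $1$ if a fixed universal machine halts on $m$ within $T$ steps, and $0$ otherwise. One input timer starts at $a=M/(M+m+1)$ and produces $m$. Three further input timers, one for each offset, all start at $t$. Each supplies the second argument to its own realization of $R$, which is followed by a latch. The last node is the majority gate of the three latches.

Suppose that the machine never halts on $m$. For every $t$, at least two of the three input timers produce a number cleanly. Their latches stay at $0$, so $x_n^k=0$ for all $k$.

Suppose instead that the machine halts within $T$ steps. For all $t$ in the interval given by $|M/t-(M+T+1)|\le1/20$, all three latches eventually stay at $1$. Then $x_n^k=\delta_n$ for large $k$.

The halting problem thus reduces to the complement of either question. ∎

Taking $\mathcal A$ to be the even numbers in (i), we obtain a basin of attraction that meets a segment in infinitely many components. Such a basin is not definable in any o-minimal structure, although the problem is polynomial.

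## 7 Conclusions

For nonconvex polynomial problems on a box, finite identification admits no elementary bound, even under strict complementarity. No better identification rule can remove this obstruction, because predicting the limiting support of PG is itself non-elementary. An effective version of a bound such as $\widehat K+\mathcal O(\varepsilon^{-3/2})$ for this class must therefore use further structure, or give up reproducing the limit of PG.

The hardness results rely on exact arithmetic, on upper bounds for the variables, and on a stepsize matched to the instance. Theorem 1 does not need the last of these. We have not proved a matching upper bound, and we have not treated pure $\ell_1$ regularization or threshold exponents above $1/3$.

## References

1. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. 137 (2013)
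2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
3. Bertsekas, D.P.: On the Goldstein–Levitin–Polyak gradient projection method. IEEE Trans. Automat. Control 21 (1976)
4. Burke, J.V., Moré, J.J.: On the identification of active constraints. SIAM J. Numer. Anal. 25 (1988)
5. Chatziafratis, V., Roughgarden, T., Wang, J.R.: On the computational power of online gradient descent. COLT (2019)
6. Daskalakis, C., Goldberg, P.W., Papadimitriou, C.H.: The complexity of computing a Nash equilibrium. SIAM J. Comput. 39 (2009)
7. Díaz, M., Izquierdo Lehmann, P., Lu, H., Yang, J.: Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436
8. Du, S.S., Jin, C., Lee, J.D., Jordan, M.I., Póczos, B., Singh, A.: Gradient descent can take exponential time to escape saddle points. NeurIPS (2017)
9. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM 70 (2023)
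10. Hare, W.L., Lewis, A.S.: Identifying active constraints via partial smoothness and prox-regularity. J. Convex Anal. 11 (2004)
11. Hartmanis, J., Stearns, R.E.: On the computational complexity of algorithms. Trans. Amer. Math. Soc. 117 (1965)
12. Koiran, P., Cosnard, M., Garzon, M.: Computability with low-dimensional dynamical systems. Theoret. Comput. Sci. 132 (1994)
13. Marchenkov, S.S.: Superpositions of elementary arithmetic functions. J. Appl. Ind. Math. 1 (2007)
14. Mazzanti, S.: Plain bases for classes of primitive recursive functions. Math. Log. Q. 48 (2002)
15. Nutini, J., Schmidt, M., Hare, W.: "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? Optim. Lett. 13 (2019)
16. Papadimitriou, C.H., Schäffer, A.A., Yannakakis, M.: On the complexity of local search. STOC (1990)
17. Šíma, J., Orponen, P.: Continuous-time symmetric Hopfield nets are computationally universal. Neural Comput. 15 (2003)
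18. Simon, J., Szegedy, M.: On the complexity of RAM with various operation sets. STOC (1992)
19. Xia, Z., Tao, M.: Bridging identification and second-order acceleration: a fast alternating minimization framework for composite optimization. arXiv:2606.24600
20. Xia, Z., Tao, M., Yin, G.: KL-guided support selection and subspace cubic Newton methods for sparse optimization. arXiv:2611.22940
21. Non-oscillation of real analytic gradient trajectories. arXiv:2612.21513
22. Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902
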